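\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{mainagain}{Theorem~\ref{t:lower}}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nhomeo}{N_{\mathrm{homeo}}}
\newcommand{\Nhtpy}{N_{\mathrm{htpy}}}

\begin{document}

\title[Topological types of random sublevel sets]{Counting the topological types of the sublevel sets of a random shallow ReLU network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grigsby, Lindsey and Masden proposed measuring the complexity of a ReLU network function $F:\R^n\to\R$ by counting its sublevel sets up to homeomorphism. We show that this count has mean $m^{n/2+o(1)}$ for networks with one hidden layer of width $m$, independent centered Gaussian weights and biases, and fixed input dimension $n\ge4$. The exponent is half of the worst-case exponent. The main result is the lower bound: for every $\varepsilon>0$, with probability bounded away from zero, the sublevel sets fall into at least $m^{n/2-\varepsilon}$ homotopy classes. We also show that this probability does not tend to one.
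\end{abstract}

\maketitle

\section{Introduction}

A feedforward ReLU network computes a finite piecewise linear (PL) function $F:\R^n\to\R$, and every such function arises in this way \cite{ABMM}. Thresholding the output gives a one-parameter family of decision regions, the sublevel sets
\[F_{\le t}:=F^{-1}(-\infty,t],\qquad t\in\R.\]
How many different shapes occur in this family? Does a randomly initialized network keep producing new shapes as the threshold moves, or does it return again and again to a few of them?

Most earlier work concerns a single sublevel set. Bianchini and Scarselli \cite{BS} used its Betti numbers to compare architectures, Guss and Salakhutdinov \cite{GS} studied these numbers empirically, and Ergen and Grillo \cite{EG} bounded their maximal values for ReLU networks. Masden \cite{Masden} computed the topology of the decision boundaries of small random networks. At infinite width, Di Lillo, Marinucci, Salvi and Vigogna \cite{DMSV} found the mean volume of a level set. In the same limit, Di Lillo \cite{DiLillo} counted critical points for smoother activations and conjectured that for ReLU there may be infinitely many.

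Grigsby, Lindsey and Masden \cite{GLM} proposed a measure that involves the whole family: the number $\Nhomeo(F)$ of homeomorphism classes among the sets $F_{\le t}$. Write $\Nhtpy(F)\le\Nhomeo(F)$ for the number of homotopy classes. By \cite[Thm.~1]{GLM}, the homotopy type can change only at the value of a flat cell of the canonical polyhedral complex. For one hidden layer of width $m$ this gives $\Nhtpy(F)=O(m^n)$, which is the right order in the worst case (Remark \ref{r:worst}).

We ask how far this bound can be improved for the random network
\begin{equation}\label{e:model}
F(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad \sigma(z)=\max\{0,z\},
\end{equation}
where the $a_i$, the $b_i$ and the entries of the $w_i\in\R^n$ are independent standard Gaussians. Giving these three groups of parameters other positive variances only rescales $x$ and $F$, and an output bias only shifts the threshold. Neither change affects the counts. Our main result is a lower bound.

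\begin{theorem}\label{t:lower}
Let $n\ge4$ and $\varepsilon>0$. There is $c=c(n,\varepsilon)>0$ such that, for all large $m$, the network \eqref{e:model} satisfies
\[\Prob\big(\Nhtpy(F)\ge m^{n/2-\varepsilon}\big)\ge c.\]
\end{theorem}

A short count of critical vertices shows that the exponent is optimal.

\begin{theorem}\label{t:upper}
For every fixed $n$, the network \eqref{e:model} satisfies $\E\Nhomeo(F)=O(m^{n/2})$. Consequently, for $n\ge4$,
\[\lim_{m\to\infty}\frac{\log\E\Nhtpy(F)}{\log m}=\lim_{m\to\infty}\frac{\log\E\Nhomeo(F)}{\log m}=\frac n2.\]
\end{theorem}

The constant $c$ in Theorem \ref{t:lower} cannot be replaced by $1-o(1)$.

\begin{theorem}\label{t:trivial}
For every $n$ there is $c>0$ such that, for all large $m$, with probability at least $c$ every sublevel set of \eqref{e:model} is homeomorphic to a closed half-space.
\end{theorem}

Counting critical points cannot prove Theorem \ref{t:lower}. It shows how often the topology changes, but not whether it changes into something new. A function on $\R$ that increases apart from $k$ small, well-separated dips has $2k$ critical values and only two homotopy types of nonempty sublevel sets. What we need is an upper bound for the probability that \emph{two} sublevel sets are homotopy equivalent.

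To obtain one, we look for \emph{switches} at a threshold $t$. These are balls of radius $1/m$ that enclose an isolated part of $F_{\le t}$ whose topology changes when $F$ is raised or lowered by about $m^{-n/2}$. With positive probability there are polynomially many switches of each of any fixed number of kinds. We then perturb the output weights so as to set the switches by independent coin flips. The perturbation is too small to change the law of the network appreciably. Flipping a switch disturbs neither the rest of $F_{\le t}$ nor, with few exceptions, a second sublevel set $F_{\le s}$. The Littlewood--Offord inequality then makes $F_{\le s}\simeq F_{\le t}$ very unlikely.

Several ingredients come from elsewhere. Planting components of prescribed topology in small balls is the barrier method of Nazarov and Sodin \cite{NS}, as developed by Gayet and Welschinger \cite{GW}. Proving anti-concentration through a perturbation that is small in total variation is the method of Chatterjee \cite{Chatterjee}. Our approximation of smooth functions by random neurons follows Bach \cite{Bach}. We know of no earlier lower bound, growing with the width, for the number of classes of sublevel sets of a random network.

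Section \ref{s:prelim} fixes notation. Section \ref{s:critical} contains a deformation lemma, the upper bound, and the proof of Theorem \ref{t:trivial}. We construct the switches in Section \ref{s:switches}, flip them in Section \ref{s:flip}, and prove Theorem \ref{t:lower} in Section \ref{s:proof}.

\tableofcontents

\section{Preliminaries}\label{s:prelim}

Throughout, $m$ is large and $L:=\log m$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ and, from Section \ref{s:switches} on, on $\varepsilon$. The closed ball of radius $r$ about $x$ is $B(x,r)$.

\subsection{Cells and gradients}
Put $u_i=(w_i,b_i)$ and $\bar x=(x,1)$, and call $(u_1,\dots,u_m)$ the \emph{first layer}. We say that neuron $i$ \emph{meets} a set if the hyperplane $H_i=\{x:u_i\cdot\bar x=0\}$ does. Almost surely any $n$ of these hyperplanes meet in exactly one point and no $n+1$ have a common point, and we always assume this. The canonical polyhedral complex of $F$ is the decomposition of $\R^n$ by this arrangement. Each of its cells has a vertex, and there are at most $m^n$ vertices.

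Define
\[J(x):=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\one[u_i\cdot\bar x>0]\,u_i\in\R^{n+1},\]
and let $D(x)$ consist of the first $n$ coordinates of $J(x)$. Then $F(x)=J(x)\cdot\bar x$, and the linear map $J(x)\mapsto(D(x),F(x))$ preserves volume. Given the first layer, these vectors are jointly Gaussian.

Let $\partial F(x)$ be the convex hull of the gradients of $F$ on the $n$-cells containing $x$, that is, Clarke's generalized gradient \cite{Clarke}. One of these gradients is $D(x)$, and
\begin{equation}\label{e:jump}
|g-D(x)|\le\frac1{\sqrt m}\sum_{i:\,x\in H_i}|a_i||w_i|\qquad\text{for all }g\in\partial F(x).
\end{equation}
We have $\partial F(x')\subseteq\partial F(x)$ for all $x'$ near $x$. If $x$ is in the relative interior of a cell $Q$, then $\partial F(x)\subseteq\partial F(x')$ for all $x'\in Q$, and every element of $\partial F(x)$ projects to the gradient of $F|_Q$.

\subsection{Regular first layers}
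Fix an integer $N$. A \emph{test set} is a subset of $\R^{n+1}$ defined by a Boolean combination of at most $N$ polynomial inequalities of degree at most two. We take $N=3$ in Section \ref{s:critical}, and $N=2^{d+4}$ afterwards, with $d$ as in \eqref{e:constants}.

\begin{definition}
The first layer is \emph{regular} if $\sum_i|u_i|^2\le Cm$ and every test set $\mathcal A$ satisfies
\begin{equation}\label{e:VC}
\tfrac12m\,\Prob(u_1\in\mathcal A)-CL\le\#\{i:u_i\in\mathcal A\}\le2m\,\Prob(u_1\in\mathcal A)+CL.
\end{equation}
\end{definition}

The test sets form a class of finite VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Thm.~5.1]{BBL}, we can fix $C$ so that the first layer is regular with probability at least $1-m^{-n}$.

We also use the maximal inequality for VC classes \cite[Thms.~2.6.7 and 2.14.1]{vdVW}. It says that if the pairs $(u_i,V_i)$ are independent and identically distributed, with $V_i\in\R^{n+1}$, then
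\begin{equation}\label{e:maximal}
\E\sup_{x\in\R^n}\Big|\frac1m\sum_iV_i\one[u_i\cdot\bar x>0]-\E\big(V_1\one[u_1\cdot\bar x>0]\big)\Big|\le C\Big(\frac{\E|V_1|^2}{m}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{l:basic}
Given a regular first layer, the covariance matrix of $D(x)$ is at least $cI$ for every $x\in\R^n$. Moreover, a ball of radius $r\ge L^2/m$ contains at most $C(mr)^n$ vertices.
\end{lemma}

\begin{proof}
For a unit vector $z$, the test set $\{u\cdot\bar x>0,\ |w\cdot z|\ge1\}$ has probability $\frac12\Prob(|a_1|\ge1)$, by the symmetry $u\mapsto-u$. So it contains at least $cm$ neurons, and $z\cdot D(x)$ has variance at least $c$. The neurons meeting a ball of radius $r$ form a test set of probability at most $Cr$, so there are at most $Cmr$ of them.
\end{proof}

\section{The topology changes only at critical vertices}\label{s:critical}

In this section we prove the deformation lemma used throughout the paper, followed by the two easier theorems.

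\subsection{Deforming sublevel sets}
Call $x$ \emph{critical} if $0\in\partial F(x)$. For $\zeta>0$, call $x$ \emph{$\zeta$-steep} if $\operatorname{dist}(0,\partial F(x))>2\zeta$. There are only finitely many sets $\partial F(x)$, so for small enough $\zeta$ all noncritical points are $\zeta$-steep. If a critical point lies in the relative interior of a cell, then $F$ is constant on that cell and its vertices are critical. Hence every critical value is attained at a critical vertex.

\begin{lemma}\label{l:deform}
Let $P_0,P_1:\R^n\to\R$ be $\zeta$-Lipschitz, let $t\in\R$, and let $W\subseteq\R^n$ be an open set on whose boundary $F+P_0$ and $F+P_1$ both exceed $t$. Suppose that every $x\in W$ for which $t$ lies weakly between $(F+P_0)(x)$ and $(F+P_1)(x)$ is $\zeta$-steep. Then
\[W\cap\{F+P_0\le t\}\simeq W\cap\{F+P_1\le t\}.\]
\end{lemma}

\begin{proof}
By comparing both functions with $\max\{P_0,P_1\}$, we may assume $P_0\le P_1$. The set $Z=W\cap\{F+P_0\le t\le F+P_1\}$ is closed in $\R^n$. For each $x\in Z$ there is a unit vector $e$ with $e\cdot g<-2\zeta$ for all $g\in\partial F(x)$, and the same $e$ works near $x$. A partition of unity gives a smooth vector field $V$ on $\R^n$ with $|V|\le1$ such that $V(x)\cdot g\le-2\zeta$ for all $x$ in a neighborhood of $Z$ and all $g\in\partial F(x)$.

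In that neighborhood, both $F+P_0$ and $F+P_1$ decrease along the flow of $V$ at rate at least $\zeta$. The trajectory from $x\in Z$ therefore stays in $Z$ until it reaches $\{F+P_1=t\}$, which it does in finite time. By strict monotonicity this time is continuous in $x$. Flowing for this time is a deformation retraction of the first set onto the second.
\end{proof}

\begin{lemma}\label{l:homeo}
If $[s,t]$ contains no critical value, then $F_{\le s}$ and $F_{\le t}$ are homeomorphic.
\end{lemma}

\begin{proof}
Choose $s'<s$ so that $[s',t]$ contains no critical value, and construct $V$ as above for $Z=F^{-1}[s',t]$. Its flow identifies $Z$ with $F^{-1}(s')\times[s',t]$, with $F$ as the second coordinate. Stretch $[s',s]$ onto $[s',t]$, and use the identity on $F_{\le s'}$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:upper} and \ref{t:trivial}}

\begin{proof}[Proof of Theorem \ref{t:upper}]
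By Lemma \ref{l:homeo}, $\Nhomeo(F)$ is at most one more than twice the number of critical vertices. Irregular first layers contribute at most $1$ to the mean of that number.

Let $v=\bigcap_{i\in I}H_i$ with $|I|=n$. Given a regular first layer, $D(v)$ has density at most $C$ and is independent of $(a_i)_{i\in I}$. By \eqref{e:jump}, the probability that the first layer is regular and $v$ is critical is at most
\[Cm^{-n/2}\,\E\Big(\sum_{i\in I}|a_i||w_i|\Big)^n\le Cm^{-n/2}.\]
Summing over $I$ gives $\E\Nhomeo(F)\le Cm^{n/2}$. The two limits then follow from Theorem \ref{t:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trivial}]
By \eqref{e:maximal} with $V_i=a_iu_i$, there is a constant $C'$ such that $\sup_x|D(x)|\le C'$ with probability at least $1/2$. Given the first layer, this event is a symmetric set $S$ of output vectors $a\in\R^m$.

Let $h_i=\lambda m^{-1/2}w_{i1}$ for a constant $\lambda$. If the first layer is regular, then $|h|\le C\lambda$. By Lemma \ref{l:basic}, the network with output weights $h$ then has $x_1$-derivative at least $c\lambda$ on every $n$-cell. Choose $\lambda$ with $c\lambda\ge C'+1$. For $a\in h+S$ we have $\partial F/\partial x_1\ge1$ on every $n$-cell, so every sublevel set is the region below the graph of a continuous function of $x_2,\dots,x_n$. Given the first layer, the symmetry of $S$ yields
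\[\Prob(a\in h+S)=e^{-|h|^2/2}\,\E\big(\one_S(a)\cosh(h\cdot a)\big)\ge e^{-|h|^2/2}\,\Prob(a\in S).\]
Averaging over regular first layers completes the proof.
\end{proof}

\begin{remark}\label{r:worst}
For comparison, let $f_1,\dots,f_n$ be zigzag functions on $\R$ that tend to $+\infty$ at both ends. Let each have $k$ local minima, with generic values in $(0,1/n)$, separated by maxima of height $2$. The function $\sum_jf_j(x_j)$ is computed by $O(nk)$ neurons in one hidden layer, and it has sublevel sets with $1,2,\dots,k^n$ components. So the worst case has order $m^n$.
\end{remark}

\section{Switches are plentiful and rarely obstructed}\label{s:switches}

From now on $n\ge4$ and $\varepsilon>0$ are fixed. The aim of this section is Proposition \ref{p:rich}. Define the constants
\begin{equation}\label{e:constants}
\gamma=\frac{(n+1)(n+3)}2,\quad A=10\gamma+8,\quad\kappa=\frac{\min\{\varepsilon,1/(10n)\}}{2A},\quad d=\Big\lceil\frac{2n}{\kappa}\Big\rceil
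\end{equation}
and the scales
\[K=m^\kappa,\qquad\eta=Km^{-n/2},\qquad\Delta=K^{-5},\qquad\delta=K^{-A}.\]
We will find about $K$ switches of each of $d$ kinds, at mutual distance at least $\Delta$. They will be operated by bumps of height $\eta$ and width about $\delta$. Note that
\begin{equation}\label{e:scales}
\delta^{-1}\le m^{1/(20n)},\qquad K/\delta=o\big(m^{\min\{\varepsilon,1/(10n)\}}\big),\qquad K^{-d/2}\le m^{-n}.
\end{equation}
Since $n\ge4$, we also have $\theta:=\eta m^{3/2}=o(\delta)$.

\subsection{A density estimate at several points}
The next lemma allows us to treat several points, or close pairs of points, almost as if they were independent.

\begin{lemma}\label{l:density}
There is $c_0>0$ such that the following holds, given any regular first layer. Let $q\le d$ and $\Delta\le\rho\le1$, and put $R=c_0\rho^{n+1}$. Let $x_1,\dots,x_q\in B(0,1)$ have mutual distances at least $\rho$.
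\begin{enumerate}
\item The neurons that miss all the balls $B(x_j,R)$ contribute at least $c\rho^{n+3}I$ to the covariance matrix of $(J(x_1),\dots,J(x_q))$.
\item For $j$ in a set $\mathcal I\subseteq\{1,\dots,q\}$, let $x_j'$ be a point whose distance $r_j$ from $x_j$ lies in $[L^2/m,R/2]$. Condition on the output weights of the neurons that meet $B(x_j,R)$ for some $j\notin\mathcal I$, or meet $B(x_j,1/m)\cup B(x_j',1/m)$ for some $j\in\mathcal I$. Then the vectors $J(x_j)$, $j\le q$, and $J(x_j')$, $j\in\mathcal I$, have a joint density bounded by
\[C\rho^{-\gamma q}\prod_{j\in\mathcal I}r_j^{-(n+3)/2}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $z_1,\dots,z_q\in\R^{n+1}$ satisfy $\sum|z_l|^2=1$. Neuron $i$ contributes $\varphi(u_i)^2/m$ to the variance of $\sum z_l\cdot J(x_l)$, where
\[\varphi(u)=\sum_l\one[u\cdot\bar x_l>0]\,u\cdot z_l.\]
Choose $j$ with $|z_j|\ge q^{-1/2}$. Choose a unit vector $w^*$ with $|w^*\cdot(x_l-x_j)|\ge c\rho$ for all $l\ne j$; a random one works with positive probability. Let $u^*=(w^*,-w^*\cdot x_j)$.

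On a ball of radius $c\rho$ about $u^*$, the signs of $u\cdot\bar x_l$ for $l\neq j$ are constant. The hyperplane $u\cdot\bar x_j=0$ cuts this ball in half. The function $\varphi$ is linear on each half, and its two gradients differ by $z_j$. On one half the gradient therefore has norm at least $|z_j|/2$, so $|\varphi|\ge c\rho$ on a fixed fraction of that half. This shows that $\Prob(|\varphi(u_1)|\ge c\rho)\ge c\rho^{n+1}$.

A neuron meets one of the balls $B(x_l,R)$ with probability at most $CR$, which is at most half of this lower bound when $c_0$ is small. Since $m\rho^{n+1}\ge\sqrt m$, \eqref{e:VC} gives at least $cm\rho^{n+1}$ neurons that miss the balls and have $|\varphi(u_i)|\ge c\rho$.

(2) For $j\in\mathcal I$ let $Y_j=J(x_j')-J(x_j)$ and $e=(x_j'-x_j)/r_j$. Use the coordinates $(w,\beta)$ on $\R^{n+1}$, where $\beta=u\cdot\bar x_j/r_j$, and let
\[\Omega_j=\Big\{|w|\le1,\ \ w\cdot e\ge\tfrac12,\ \ -\tfrac38\le\beta\le-\tfrac18,\ \ |w\cdot(x_l-x_j)|\ge2R\text{ for }l\ne j\Big\}.\]
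A neuron in $\Omega_j$ separates $x_j$ from $x_j'$, stays at distance at least $r_j/8>1/m$ from both, and misses $B(x_l,R)$ for $l\neq j$. So we have not conditioned on its output weight, and it contributes to $Y_j$ but to no other $Y_l$.

If $c_0$ is small, $\Omega_j$ has volume at least $c$ in the coordinates $(w,\beta)$. For any unit vector $z$, so does the part of $\Omega_j$ where $|(w,\beta)\cdot z|\ge c$. The Gaussian density in these coordinates is at least $cr_j$ on $\Omega_j$, and $mr_j\ge L^2$. By \eqref{e:VC}, that part contains at least $cmr_j$ neurons.

The neurons in $\Omega_j$ thus contribute at least $cr_jI$ to the covariance of $Y_j$, written in the coordinates $(w,\beta)$. The change of coordinates has determinant $1/r_j$, so their contribution to $Y_j$ has density at most $Cr_j^{-(n+3)/2}$ in the original coordinates. These contributions are independent for different $j$. Hence $(Y_j)_{j\in\mathcal I}$ has density at most $C\prod r_j^{-(n+3)/2}$.

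The neurons in (1) enter neither the $Y_j$ nor the conditioning. Given all the other output weights, $(J(x_j))_{j\le q}$ has density at most $C\rho^{-(n+3)(n+1)q/2}=C\rho^{-\gamma q}$. Multiplying the two bounds proves (2).
\end{proof}

\subsection{Switches}
We first choose integers $1=M_1<M_2<\dots<M_{d+1}$ and model functions $\Psi_1,\dots,\Psi_d$ on $B(0,1)$, all independent of $m$.

Given $M_j$, choose a finite connected polygonal graph $X_j\subset\{|y|<1/2\}$ with first Betti number $M_j$. Choose an open neighborhood $O_j\subset\{|y|<1/2\}$ that retracts onto $X_j$. Sums of ReLU neurons are uniformly dense in the continuous functions on a compact set \cite{LLPS}, so there is a function
\[\Psi_j(y)=\sum_{l=1}^{k_j}\alpha_l\,\sigma(\omega_l\cdot y+\tau_l)+\omega_0\cdot y+\tau_0\]
such that
\begin{equation}\label{e:template}
\Psi_j<-2\text{ on }X_j,\qquad\Psi_j>3\text{ on }B(0,1)\setminus O_j.
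\end{equation}
We may assume that its $k_j$ hyperplanes are distinct and meet the open unit ball, since other terms can be merged or absorbed into the affine part. Set $M_{j+1}=M_j+2\cdot3^{k_j}$.

Fix small, pairwise disjoint boxes about the triples $(\alpha_l,\omega_l,\tau_l)$, and a small box about $\omega_0$, within which these properties persist. Let $\Lambda$ bound the Lipschitz constants of all the resulting functions, for all $j\le d$. For a space $X$, let
\[\nu_j(X):=\#\{\text{path components of }X\text{ with first Betti number at least }M_j\}.\]
Each $\nu_j$ is a homotopy invariant and is additive under disjoint unions.

Next we choose where to look for switches. Let $\mathcal P=5\delta\mathbb Z^n\cap B(0,1)$ and $B_x=B(x,1/m)$. Fix $\rho_0\in(0,1)$ and balls $U_1,\dots,U_d\subset B(0,1/2)$, independent of $m$, with mutual distances at least $\rho_0$ and diameters at most $c_0\rho_0^{n+1}/2$. A \emph{site of kind $j$} is a point $x\in U_j\cap(3/m)\mathbb Z^n$ such that $B_x\subset B(p,\delta)$ for some $p=p(x)\in\mathcal P$. Since $1/m=o(\delta)$ and $\delta=o(1)$, there are between $cm^n$ and $Cm^n$ sites of each kind. Their balls $B_x$ are disjoint.

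\begin{definition}\label{d:switch}
Let $x$ be a site of kind $j$ and let $t\in[0,1]$. Define $\Phi_x:B(0,1)\to\R$ by
\[\Phi_x(y)=m^{3/2}\big(F(x+y/m)-t\big).\]
We call $x$ a \emph{switch at $t$} if
\begin{enumerate}
\item[(a)] exactly $k_j$ neurons meet $B_x$, and $\Phi_x$ is $\Lambda$-Lipschitz;
\item[(b)] $\Phi_x(y)\ge1$ for $1/2\le|y|\le1$;
\item[(c)] $\nu_j(\{\Phi_x\le\theta\})\ne\nu_j(\{\Phi_x\le-\theta\})$.
\end{enumerate}
A vertex $v$ is \emph{nearly critical} if $|D(v)|\le L^2m^{-1/2}$.
\end{definition}

\begin{lemma}\label{l:switch}
Let $x$ be a site of kind $j$.
\begin{enumerate}
\item If $x$ is a switch at $t$, then $B(x,\frac1{2m})$ contains a nearly critical vertex $v$ with $|F(v)-t|\le\eta$.
\item If $x$ is a switch at $t$, then $\nu_l(\{\Phi_x\le\pm\theta\})=0$ for $l>j$.
\item Fix the first layer and the output weights of the neurons meeting $B_x$. Then $x$ is a switch at $t$ exactly when $J(x)$ lies in a certain set, whose volume is at most $CKm^{-n}$.
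\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply Lemma \ref{l:deform} to the interior of $B_x$, the constant functions $\pm\eta$, and a sufficiently small $\zeta$. By (b) and (c), there is a critical point in $B_x$ at which $|F-t|\le\eta$. The function $F$ is constant on the cell having this point in its relative interior, so by (b) that cell lies in $B(x,\frac1{2m})$. Any of its vertices will do, since $|D(v)|\le\Lambda m^{-1/2}$ by (a).

(2) At most $3^{k_j}$ cells meet $B_x$. By (b), each of the two sublevel sets is a polytopal complex with at most $2\cdot3^{k_j}<M_{j+1}$ cells.

(3) The other neurons contribute an affine function on $B_x$, whose coefficient vector is $J(x)$ minus a known vector. Condition (a) forces $|D(x)|\le\Lambda m^{-1/2}$ and leaves at most $C$ vertices in $B_x$. Given $D(x)$ and a vertex $v$, the condition $|F(v)-t|\le\eta$ confines the last coordinate of $J(x)$ to an interval of length $2\eta$. So the volume is at most $C\eta m^{-n/2}=CKm^{-n}$.
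\end{proof}

\begin{lemma}\label{l:many}
For each $t\in[0,1]$, with probability at least $c$ the first layer is regular and there are at least $cK$ switches at $t$ of each kind.
\end{lemma}

\begin{proof}
Let $Z_j$ be the number of switches of kind $j$ if the first layer is regular, and $0$ otherwise. We apply the second moment method to $Z=Z_1\cdots Z_d$.

Fix a site $x_j$ of each kind. A neuron meeting $B_{x_j}$ contributes the term $a_i\sigma(w_i\cdot y+m\,u_i\cdot\bar x_j)$ to $\Phi_{x_j}(y)$. The triple $(a_i,w_i,m\,u_i\cdot\bar x_j)$ has density at least $c/m$ on each of the boxes chosen for $\Psi_j$. A neuron meets one of the $d$ balls with probability $O(1/m)$, and two of them with probability $O(1/m^2)$.

Consider the event that each of the $k=\sum k_j$ boxes receives exactly one neuron, that each of these neurons meets only its own ball, and that all other neurons miss all the balls. Its probability is at least
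\[m(m-1)\cdots(m-k+1)\,(c/m)^k(1-C/m)^m\ge c.\]
This remains true if we also require a regular first layer. Condition on such a first layer and on these $k$ output weights. By Lemma \ref{l:density}(1) and regularity, $(J(x_j))_{j\le d}$ is Gaussian with bounded mean and covariance between $cI$ and $CI$. Its density is therefore bounded below on any fixed bounded set.

The affine map taking $J(x_j)$ to the slope and intercept of the affine part of $\Phi_{x_j}$ multiplies volume by $m^{(n+3)/2}$. Suppose the slope lies in the box about $\omega_0$. Then $\Phi_{x_j}=\Psi-\tau$, where $\Psi$ satisfies \eqref{e:template} and $\tau$ is determined by the intercept.

For $\tau'\in[0,2\theta)$, the component of $\{\Psi\le\tau'\}$ containing $X_j$ lies in $O_j$, so it retracts onto $X_j$. Hence the sequence
\[\nu_j(\{\Psi\le\tau'-2l\theta\}),\qquad l=0,1,2,\dots,\]
starts positive, and it vanishes once the threshold is below $\min\Psi\ge-C$. Two consecutive terms must differ. So every residue class modulo $2\theta$ contains a number $\tau\in[-C,1]$ for which (c) holds, and (a) and (b) hold for it too. These $\tau$ have measure at least $2\theta$.

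Thus $x_j$ is a switch whenever $J(x_j)$ lies in a certain subset of a fixed ball, of volume at least $c\theta m^{-(n+3)/2}=cKm^{-n}$. Summing over the sites gives $\E Z\ge cK^d$.

To bound $\E Z^2$, sum over two sites $x_j,x_j'$ of each kind. If $|x_j-x_j'|<L^2/m$, drop the condition on $x_j'$; there are at most $CL^{2n}$ such $x_j'$. Put the other indices $j$ in $\mathcal I$, and apply Lemma \ref{l:density}(2) with $\rho=\rho_0$, together with Lemma \ref{l:switch}(3). Since $(n+3)/2<n$, the sum of $|x-x'|^{-(n+3)/2}$ over the sites $x'\neq x$ is at most $Cm^n$. Therefore
\[\E Z^2\le C\big(K(L^{2n}+K)\big)^d\le CK^{2d}.\]
The same two lemmas with $q=1$ give $\E Z_j\le CK$.

By the Paley--Zygmund inequality, $Z\ge cK^d$ with probability at least $c$. By Markov's inequality, we lose at most half of this probability by also requiring $Z_j\le C'K$ for all $j$, where $C'$ is a large constant. These inequalities together force $Z_j\ge cK$ for every $j$.
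\end{proof}

\subsection{Obstacles}
A bump that operates a switch may also push a nearby critical vertex across a threshold. We now show that this is rare, and that it is very unlikely to happen at many switches at once.

\begin{definition}
Let $x$ be a switch at $t$. An \emph{$(s,r)$-obstacle} for $x$ is a nearly critical vertex $v'\in B(x,r)$ with $|F(v')-s|\le\eta$. When $s=t$, we require in addition that $v'\notin B_x$.
\end{definition}

\begin{lemma}\label{l:obstacle}
Let $s,t\in[0,1]$, with $s=t$ or $|s-t|\ge\eta/\delta$. Let $q\le d$, $\Delta\le\rho\le1$ and $r\le c_0\rho^{n+1}/2$. Given a regular first layer, the expected number of $q$-tuples of switches at $t$ that have mutual distances at least $\rho$ and each have an $(s,r)$-obstacle is at most
\[C\Big(\rho^{-\gamma}KL^{2n}\big(K\sqrt r+\delta\big)\Big)^q.\]
\end{lemma}

\begin{proof}
The vertices are determined by the first layer. We sum over sites $x_1,\dots,x_q$ and candidate obstacles $v_1',\dots,v_q'$. Apply Lemma \ref{l:density}(2), with $\mathcal I$ the set of those $j$ for which $r_j=|v_j'-x_j|\ge L^2/m$, and with $x_j'=v_j'$. Each probability is then at most $C\rho^{-\gamma q}$ times a product of $q$ factors. We estimate the sum of the $j$th factor over $v_j'$.

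Suppose first that $j\in\mathcal I$. Then $J(x_j)$ must lie in a set of volume at most $CKm^{-n}$, and $J(v_j')$ in a set of volume at most $CL^{2n}Km^{-n}$. Grouping the vertices into dyadic shells and using Lemma \ref{l:basic}, we get
\[\sum_{v_j'}r_j^{-(n+3)/2}\le Cm^nr^{(n-3)/2}\le Cm^n\sqrt r.\]
So these vertices contribute at most $CKm^{-n}L^{2n}K\sqrt r$.

Now suppose that $j\notin\mathcal I$. After the conditioning, $J(x_j)$ determines $F$ on $B(x_j,L^2/m)$. There are at most $CL^{2n}$ choices for the pair $(v,v_j')$, where $v$ is the vertex from Lemma \ref{l:switch}(1). We claim that only pairs with
\[|v-v_j'|\ge c\,\eta\sqrt m/\delta\]
can occur. If $v_j'\notin B_{x_j}$, then $|v-v_j'|\ge1/(2m)$, and the claim follows from $\theta=o(\delta)$. If $v_j'\in B_{x_j}$, then $s\ne t$, and the Lipschitz bound gives $\Lambda m^{-1/2}|v-v_j'|\ge\eta/\delta-2\eta$, which also proves the claim.

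For such a pair, the condition $|F(v_j')-F(v)-(s-t)|\le2\eta$ confines $D(x_j)$ to a slab of width $4\eta/|v-v_j'|\le C\delta m^{-1/2}$. This improves the volume bound in Lemma \ref{l:switch}(3) by a factor $C\delta$. So these vertices contribute at most $CKm^{-n}L^{2n}\delta$.

Adding the two contributions and summing over at most $Cm^n$ choices of each $x_j$ completes the proof.
\end{proof}

Call $t\in[0,1]$ \emph{rich} if the event in Lemma \ref{l:many} holds and no switch at $t$ has a $(t,2\Delta)$-obstacle. By Lemma \ref{l:switch}(1), the switches at a rich threshold have mutual distances at least $\Delta$.

\begin{proposition}\label{p:rich}
Each $t\in[0,1]$ is rich with probability at least $c$. If $s,t\in[0,1]$ and $|s-t|\ge\eta/\delta$, then the probability that $t$ is rich and at least $d$ of its switches have $(s,3\delta)$-obstacles is at most $Cm^{-n}$.
\end{proposition}

\begin{proof}
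Lemma \ref{l:obstacle} with $s=t$, $q=\rho=1$ and $r=2\Delta$ gives the bound $CL^{2n}(K^{-1/2}+K\delta)=o(1)$. Together with Lemma \ref{l:many}, this proves the first statement.

For the second, take $q=d$, $\rho=\Delta$ and $r=3\delta$, which is allowed because $A>5(n+1)$. The bound becomes
\[C\big(K^{5\gamma+2-A/2}L^{2n}\big)^d=C\big(K^{-2}L^{2n}\big)^d\le Cm^{-n}.\qedhere\]
\end{proof}

\section{A small perturbation sets the switches independently}\label{s:flip}

In this section we construct the perturbation, and we bound the probability that two sublevel sets of the perturbed network are homotopy equivalent.

\subsection{Realizing bumps by output weights}
Fix a smooth function $\chi:\R^n\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For $p\in\mathcal P$ let $\chi_p(x)=\chi((x-p)/\delta)$. These functions have disjoint supports. For signs $\xi\in\{\pm1\}^{\mathcal P}$, put
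\[P_\xi=\eta\sum_{p\in\mathcal P}\xi_p\chi_p,\qquad P=\eta\sum_{p\in\mathcal P}\chi_p.\]
Thus $P_\xi(x)=\pm P(x)$ at every point, and $P_\xi=\eta\,\xi_{p(x)}$ on $B_x$ for every site $x$. Let $\mu=\eta m^{-1/4}$.

\begin{lemma}\label{l:bump}
With probability $1-o(1)$, the first layer has the following property. For every $\xi$ there is $h^\xi\in\R^m$ with $|h^\xi|\le1/m$ such that the function
\[\widehat P_\xi(x)=\frac1{\sqrt m}\sum_ih^\xi_i\,\sigma(u_i\cdot\bar x)\]
satisfies $|\widehat P_\xi(x)-P_\xi(x)|\le\mu(1+|x|)$ for all $x$, and $\widehat P_\xi-P_\xi$ is $\mu$-Lipschitz.
\end{lemma}

\begin{proof}
We use the inversion of the cosine transform \cite[Thm.~3.5.4]{Schneider}. If $k\ge n+3$ is even, then every even $C^k$ function $f$ on $S^n$ has the form $f(y)=\int_{S^n}|v\cdot y|\,g(v)\,dv$ for a unique even continuous $g$. The closed graph theorem gives $\|g\|_\infty\le C\|f\|_{C^k}$. Since $g$ is even, we may replace $|v\cdot y|$ by $2\sigma(v\cdot y)$.

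Take $k=2n$ and $f(y',y_{n+1})=|y_{n+1}|\,\chi_p(y'/y_{n+1})$, which vanishes near the equator. Write $\hat u_i=u_i/|u_i|$. By homogeneity we obtain a function $g_p$ with $\|g_p\|_\infty\le C\delta^{-2n}$ such that
\[\chi_p(x)=\E\big(g_p(\hat u_1)\,\sigma(\hat u_1\cdot\bar x)\big)\qquad\text{for all }x\in\R^n.\]
The corresponding empirical mean $\widehat\chi_p$ is the network with output weights $h^p_i=m^{-1/2}g_p(\hat u_i)/|u_i|$. Since $\E|u_1|^{-2}<\infty$, we have $\E|h^p|\le C\delta^{-2n}$.

Let $e_p$ be the supremum in \eqref{e:maximal} for $V_i=g_p(\hat u_i)\hat u_i$. Then $\widehat\chi_p-\chi_p$ is at most $e_p|\bar x|$ in absolute value, and its gradient has norm at most $e_p$ almost everywhere. As $|\mathcal P|\le C\delta^{-n}$, \eqref{e:maximal} and \eqref{e:scales} give
\[\E\sum_pe_p\le C\delta^{-3n}m^{-1/2}=o(m^{-1/4}),\qquad\eta\,\E\sum_p|h^p|\le C\eta\delta^{-3n}=o(1/m).\]
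Set $h^\xi=\eta\sum_p\xi_ph^p$ and apply Markov's inequality.
\end{proof}

Fix $\zeta=C\eta/\delta$, with $C$ so large that all the functions $P_\xi$ and $\widehat P_\xi$ are $\zeta$-Lipschitz and at most $\zeta(1+|x|)$ in absolute value.

\subsection{Discarding exceptional thresholds}
The error $\widehat P_\xi-P_\xi$ does not have compact support. The next lemma shows that it is harmless at most thresholds, even near infinity.

\begin{lemma}\label{l:exceptional}
With probability $1-o(1)$ there is a set $\mathcal E\subset[0,1]$ of measure $o(1)$, depending only on the network $F$, with the following property. Suppose $t\in[0,1]\setminus\mathcal E$, the point $x$ is not $\zeta$-steep, and $|F(x)-t|\le\zeta(1+|x|)$. Then $x$ is a nearly critical vertex, and
\begin{equation}\label{e:margin}
|F(x)+P_\xi(x)-t|>\mu(1+|x|)\qquad\text{for every }\xi.
\end{equation}
\end{lemma}

\begin{proof}
Call an edge \emph{nearly critical} if $|D|\le L^2m^{-1/2}$ on its relative interior and $F$ has slope at most $2\zeta$ along it. Let $\mathcal E$ consist of those $t\in[0,1]$ that lie
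\begin{enumerate}
\item[(i)] within $\mu(1+|v|)$ of $F(v)\pm P(v)$ for a nearly critical vertex $v$, or
\item[(ii)] within $5\zeta(1+|v|)$ of $F(v)$ for an endpoint $v$ of a nearly critical edge.
\end{enumerate}
Given a regular first layer, Lemma \ref{l:basic} shows that a vertex is nearly critical with probability at most $CL^{2n}m^{-n/2}$, and an edge with probability at most $CL^{2n}m^{-(n-1)/2}\zeta$. There are at most $2m^{n-1}$ unbounded edges. So the probability that one of them is nearly critical is at most $CL^{2n}m^{-1/2}K/\delta=o(1)$.

For the vertex $v$ determined by $n$ given neurons, the line through $\bar v$ is uniformly distributed. Hence $\Prob(|v|>r)\le C/r$, and $\E\min\{1,\lambda(1+|v|)\}\le C\lambda L$ for $\lambda\in\{\mu,\zeta\}$. Each vertex lies on $2n$ edges. The expected measure of $\mathcal E$, restricted to regular first layers, is therefore at most
\[CL^{2n+1}\big(m^{n/2}\mu+m^{(n+1)/2}\zeta^2\big)\le CL^{2n+1}\big(Km^{-1/4}+(K/\delta)^2m^{-(n-1)/2}\big)=o(1).\]
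So with probability $1-o(1)$, the set $\mathcal E$ has measure $o(1)$, no unbounded edge is nearly critical, and $\max_i|a_i||w_i|\le L^{3/2}$. By \eqref{e:jump}, the last condition gives $|D|\le L^2m^{-1/2}$ at every point that is not $\zeta$-steep.

Now let $t$ and $x$ be as in the statement, and let $Q$ be the cell having $x$ in its relative interior. No point of $Q$ is $\zeta$-steep, and $F|_Q$ has slope at most $2\zeta$. So all vertices and edges of $Q$ are nearly critical. In particular $Q$ has no unbounded edge, and hence is a polytope. If $\dim Q\ge1$, a vertex $v$ of $Q$ of largest norm satisfies
\[|F(v)-t|\le2\zeta|v-x|+\zeta(1+|x|)\le5\zeta(1+|v|),\]
which puts $t$ in $\mathcal E$ by (ii). Thus $x$ is a nearly critical vertex, and (i) gives \eqref{e:margin}.
\end{proof}

\subsection{Comparing two thresholds}
We use Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Erdos}. If $k$ independent real random variables each take two distinct values with probability $1/2$, then their sum takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$.

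\begin{proposition}\label{p:LO}
Fix a network $F$ satisfying the conclusions of Lemmas \ref{l:bump} and \ref{l:exceptional}. Let $s,t\in[0,1]\setminus\mathcal E$ be distinct. Suppose that $t$ is rich and that fewer than $d$ of its switches have $(s,3\delta)$-obstacles. Then, for uniformly random signs $\xi$,
\[\Prob\Big(\{F+\widehat P_\xi\le s\}\simeq\{F+\widehat P_\xi\le t\}\Big)\le Cm^{-n}.\]
\end{proposition}

\begin{proof}
Suppose $t$ lies weakly between $(F+P_\xi)(x)$ and $(F+\widehat P_\xi)(x)$. Then $|F(x)-t|\le\zeta(1+|x|)$ and \eqref{e:margin} fails, so $x$ is $\zeta$-steep. The same holds for $s$. By Lemma \ref{l:deform} with $W=\R^n$, we may therefore replace $\widehat P_\xi$ by $P_\xi$ in both sets.

Let $S$ be the set of switches at $t$ with no $(s,3\delta)$-obstacle. It contains at least $cK$ switches of each kind. They are $\Delta$-separated, so the centers $p(x)$ for $x\in S$ are distinct. Fix the signs at all other centers, and let $\xi,\xi'$ be two ways of choosing the remaining signs.

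Suppose that $s$ lies weakly between $(F+P_\xi)(v)$ and $(F+P_{\xi'})(v)$ at a point $v$ that is not $\zeta$-steep. Then $|F(v)-s|\le\eta$, so by Lemma \ref{l:exceptional} $v$ is a nearly critical vertex. By \eqref{e:margin} we have $P_\xi(v)\ne P_{\xi'}(v)$. So $v$ lies in the support of $\chi_{p(x)}$ for some $x\in S$, and $|v-x|\le3\delta$. This makes $v$ an $(s,3\delta)$-obstacle for $x$, a contradiction. By Lemma \ref{l:deform}, the homotopy type of $\{F+P_\xi\le s\}$ does not depend on the remaining signs.

At the threshold $t$, let $W$ be the complement of $\bigcup_{x\in S}B_x$. On its boundary, $F+P_\xi\ge t+m^{-3/2}-\eta>t$. The preceding argument applies to points $v\in W$, because no switch has a $(t,2\Delta)$-obstacle and $3\delta\le2\Delta$. So the homotopy type of $W\cap\{F+P_\xi\le t\}$ does not depend on the remaining signs either.

Finally, $B_x\cap\{F+P_\xi\le t\}$ is a rescaled copy of $\{\Phi_x\le-\theta\xi_{p(x)}\}$, and it is open and closed in $\{F+P_\xi\le t\}$. A homotopy equivalence of the two sublevel sets therefore forces
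\[\sum_{x\in S}\nu_j\big(\{\Phi_x\le-\theta\xi_{p(x)}\}\big)=z_j,\qquad j=1,\dots,d,\]
where the integers $z_j$ do not depend on the remaining signs.

By Lemma \ref{l:switch}(2), the $j$th equation involves only switches of kinds $j,\dots,d$. By Definition \ref{d:switch}(c), each switch of kind $j$ contributes to it a term taking two distinct values. Reveal the signs one kind at a time, from kind $d$ down to kind $1$. Given the signs of the kinds above $j$, the $j$th equation holds with probability at most $(cK)^{-1/2}$. So all $d$ equations hold with probability at most $CK^{-d/2}\le Cm^{-n}$.
\end{proof}

\section{The sublevel sets have many homotopy types}\label{s:proof}

It remains to assemble the pieces into a proof of the main theorem, whose statement we recall.

\begin{mainagain}
Let $n\ge4$ and $\varepsilon>0$. There is $c=c(n,\varepsilon)>0$ such that, for all large $m$, the network \eqref{e:model} satisfies $\Prob\big(\Nhtpy(F)\ge m^{n/2-\varepsilon}\big)\ge c$.
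\end{mainagain}

\begin{proof}
Choose $\xi$ uniformly and independently of $F$. Let $\widetilde F=F+\widehat P_\xi$ if the first layer satisfies the conclusion of Lemma \ref{l:bump}, and let $\widetilde F=F$ otherwise. Given the first layer and $\xi$, the output weights of $\widetilde F$ form a standard Gaussian vector shifted by a vector of norm at most $1/m$. So the laws of $\widetilde F$ and $F$ are within $1/m$ in total variation, and it suffices to prove the theorem for $\widetilde F$.

If the conclusions of Lemmas \ref{l:bump} and \ref{l:exceptional} hold, let $T$ be the set of rich thresholds of $F$ in $[0,1]\setminus\mathcal E$. Otherwise let $T=\emptyset$. By Proposition \ref{p:rich} and Fubini's theorem, the measure $|T|$ has mean at least $c-o(1)$. Since $|T|\le1$, there is $c_1>0$ with $\Prob(|T|\ge c_1)\ge c_1$.

Let $Y$ be the area of the set
\[\{(s,t)\in T\times T:\ \widetilde F_{\le s}\simeq\widetilde F_{\le t}\}.\]
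The pairs with $|s-t|<\eta/\delta$ have area at most $2\eta/\delta$. By Propositions \ref{p:rich} and \ref{p:LO}, every other pair belongs to this set with probability at most $Cm^{-n}$. Hence $\E Y\le C\eta/\delta$. By Markov's inequality, there is a constant $C'$ such that, with probability at least $c_1/2$, both $|T|\ge c_1$ and $Y\le C'\eta/\delta$.

Partition $T$ into sets $T_1,\dots,T_k$ according to the homotopy type of $\widetilde F_{\le t}$, so that $k\le\Nhtpy(\widetilde F)$. The Cauchy--Schwarz inequality gives $|T|^2\le k\sum_l|T_l|^2=kY$. On the event above, \eqref{e:scales} therefore yields
\[\Nhtpy(\widetilde F)\ge\frac{c\,\delta}{\eta}=c\,m^{n/2}\,\frac{\delta}{K}\ge m^{n/2-\varepsilon}\]
for all large $m$.
\end{proof}

\begin{remark}
The hypothesis $n\ge4$ is used to make $|x|^{-(n+3)/2}$ integrable near the origin, and to make the height $\eta$ of the bumps smaller than the depth $m^{-3/2}$ of a switch. We do not determine the exponent for $n\le3$ or for deeper networks, and we do not know whether $m^{n/2-\varepsilon}$ can be replaced by $c\,m^{n/2}$. The constants in the proof are very poor, so the theorem says nothing about the small widths examined in \cite{Masden}.
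\end{remark}

\end{document}
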